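\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bigz}{\mathcal{Z}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short convergence proof for\\ quasi-Monte Carlo quasi-Newton optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic quasi-Newton methods minimize an expectation using sampled gradients. Liu and Owen bounded the resulting optimality gap, in mean and with high probability, in terms of the sampling variance. We give a shorter proof of their theorem. It rests on two facts about the gap: it contracts in conditional mean toward a noise floor, and by convexity it changes little in one step. The gradient noise is never separated into linear and quadratic terms, and the only tail inequality used is Markov's. The proof also gives a tail constant no larger than theirs under a weaker boundedness condition.
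\end{abstract}

\section{Introduction}

Variational Bayes and simulation optimization both lead to the problem
\begin{align*}
\min_{\theta\in\Theta\subseteq\real^d}F(\theta),\qquad F(\theta)=\e(f(\bsz;\theta)),\quad \bsz\sim p,
\end{align*}
in which $\nabla F$ has to be estimated by sampling. \citet{LO} combine a quasi-Newton method with randomized quasi-Monte Carlo (RQMC) samples. Their main result, Theorem~4.1, says that the optimality gap decays geometrically to a floor proportional to the variance of the gradient estimate. It consists of a bound in expectation and a tail bound.

Most of the work in their proof serves the tail bound. They expand a quadratic upper bound for $F(\theta_{k+1})$ in the gradient error and derive a recursion along each sample path. They split its remainder into two martingale differences and a conditional variance, unroll the recursion, bound the differences through the spectrum of a matrix polynomial, and apply the inequality of \citet{Azuma}.

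Our contribution is a proof without this decomposition. We use the quadratic upper bound only under a conditional expectation. To control fluctuations we return to the actual increment $F(\theta_{k+1})-F(\theta_k)$, which is at most the gradient bound times the length of the step. That one-line estimate is already sharp enough to recover the stated constant.

The closest earlier arguments are those of \citet{BCN} and \citet{LWY}. Our estimate of the mean is the standard one behind Theorem~4.6 of the former, and we claim no novelty for it. The latter, following \citet{Hajek}, obtain concentration from the drift and the increments of the objective itself. They assume a fixed negative drift above a threshold and get exponential tails. Here the drift is proportional to the height above the floor, and that gives the Gaussian tail we need.

Section~\ref{sec:optim} describes the iteration and related work. Section~\ref{sec:theory} states the main theorem and its companion on parameter error. Section~\ref{sec:discuss} is a brief discussion. The appendix has complete proofs, which do not depend on any of the cited results.

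\section{Quasi-Newton optimization}\label{sec:optim}

\subsection{Stochastic quasi-Newton}

Starting from a fixed $\theta_0$, step $k\ge0$ draws a sample $\bigz_k=(\bsz_{k,1},\dots,\bsz_{k,n})$ and sets
\begin{align}\label{eq:update}
\theta_{k+1}=\theta_k-\alpha H_kg_k,\qquad
g_k=\frac1n\sum_{i=1}^n\nabla f(\bsz_{k,i};\theta_k).
\end{align}
The symmetric matrix $H_k$ approximates the inverse Hessian and is built from earlier draws, for instance as in \citet{Byrd}. The sample $\bigz_k$ is independent of all earlier draws. The points within it may be dependent, as they are in RQMC.

Let $\e_k$ denote expectation given everything drawn before $\bigz_k$, including any samples used for Hessian updates. Under $\e_k$ both $\theta_k$ and $H_k$ are fixed. The gradient estimate is assumed to be unbiased: $\e_k(g_k)=\nabla F(\theta_k)$.

We take $\Theta$ to be a convex domain containing the iterates and a minimizer $\theta^*$, and we put $F^*=F(\theta^*)$. In Theorem~\ref{thm:param} only, we also use $\nabla F(\theta^*)=0$. These conventions are implicit in the proofs of \citet{LO}, and under Assumption~\ref{ass} below they are automatic for $\Theta=\real^d$. Norms are Euclidean for vectors and spectral for matrices, and $\preccurlyeq$ is the positive semi-definite order.

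\subsection{Literature review}

\citet{BWM} analyze stochastic gradient descent with RQMC samples, and \citet{LO} model their proofs on that analysis.

Tail bounds for the last iterate usually begin by isolating the gradient error. \citet{HLPR} control the resulting random recursion through a recursion on moment generating functions, a device that we also use. \citet{MDB} extend it to handle a linear and a quadratic noise term together. \citet{ZHM} obtain a short analysis of a batched method from Young's inequality and a union bound. Their noise term grows logarithmically with the horizon and does not shrink with $\alpha$, so it does not give the bound considered here.

Besides \citet{LWY}, who note that a Lipschitz objective inherits increment bounds from the iterates, \citet{Li} also work with increments of the loss. They center them and apply a martingale Bernstein inequality.

\section{Theoretical guarantees}\label{sec:theory}

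The regularity conditions are those of \citet{LO}.

\begin{assumption}\label{ass}
There are constants $c>0$ and $L,M<\infty$ such that, for all $\theta,\theta'\in\Theta$ and $k\ge0$,
\begin{enumerate}
\item[(a)] $F(\theta')\ge F(\theta)+\nabla F(\theta)\tran(\theta'-\theta)+\frac c2\|\theta'-\theta\|^2$,
\item[(b)] $\|\nabla F(\theta)-\nabla F(\theta')\|\le L\|\theta-\theta'\|$, and
\item[(c)] $\e_k(\|g_k-\nabla F(\theta_k)\|^2)\le M$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Optimality gap]\label{thm:gap}
Let iteration~\eqref{eq:update} satisfy Assumption~\ref{ass}, with $h_1I\preccurlyeq H_k\preccurlyeq h_2I$ for all $k$, where $0<h_1\le h_2$, and with $0<\alpha\le h_1/(Lh_2^2)$. Then for each $K\ge1$,
\begin{align}\label{eq:mean}
\e(F(\theta_K)-F^*)\le(1-\alpha ch_1)^K(F(\theta_0)-F^*)+\frac{\alpha Lh_2^2}{2ch_1}M.
\end{align}
Suppose also that, for some $C>0$, we have $\|g_k\|\le C$ almost surely for all $k$. Then for each $\ep>0$, with probability at least $1-e^{-\ep^2}$,
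\begin{align}\label{eq:tail}
F(\theta_K)-F^*\le(1-\alpha ch_1)^K(F(\theta_0)-F^*)+\frac{\alpha Lh_2^2}{2ch_1}M
+C^2\sqrt{\frac{2\alpha}{ch_1}}\,h_2\,\ep.
\end{align}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:proof1}.
\end{proof}

\begin{remark}
This contains Theorem~4.1 of \citet{LO}. Their mean bound is~\eqref{eq:mean}. Their tail bound is~\eqref{eq:tail} with the last factor $h_2$ replaced by $h_2-L\alpha h_1^2+h_1$, which is at least $h_2$ because $L\alpha h_1\le h_1^2/h_2^2\le1$. Their hypothesis that $\|\nabla f(\bsz;\theta)\|\le C$ for all $\bsz$ and $\theta$ implies ours by the triangle inequality.
\end{remark}

\begin{remark}
A strongly convex function on $\real^d$ cannot have a globally bounded gradient, but a bound along the iterates can still hold. For example, take $f(\bsz;\theta)=\|\theta-\bsz\|^2/2$, $H_k=I$ and $\alpha\le1$, with $\bsz$ and $\theta_0$ in the unit ball. The iterates stay in that ball, so~\eqref{eq:tail} applies with $C=2$.
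\end{remark}

The companion result, Theorem~4.2 of \citet{LO}, concerns the distance to $\theta^*$. A single norm bound replaces the auxiliary matrix lemma in their proof.

\begin{theorem}[Parameter error]\label{thm:param}
In addition to the hypotheses for~\eqref{eq:mean}, suppose that
\[
0<\alpha<\frac{(h_1+h_2)c-(h_2-h_1)L}{2L^2h_2^2},
\]
which requires $c/L>(h_2-h_1)/(h_2+h_1)$. Then for each $K\ge1$,
\[
\e(\|\theta_K-\theta^*\|^2)\le(1-\alpha^2h_2^2L^2)^K\|\theta_0-\theta^*\|^2+M/L^2.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{sec:proof2}.
\end{proof}

\section{Discussion}\label{sec:discuss}

The proof of Theorem~\ref{thm:gap} keeps two tasks apart. Smoothness, the step size restriction and the variance bound are used to estimate the drift. Convexity and the gradient bound are used to estimate the size of an increment. After that, the argument concerns one scalar sequence.

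The exponential moment calculation is classical. It is the one that underlies Azuma's inequality, and we write it out so that the proof stands alone. The saving comes from applying it to the gap rather than to the noise terms of a quadratic upper bound. For the same reason the curvature constant $L$ is absent from the deviation term in~\eqref{eq:tail}.

\appendix
\section{Proofs of the main theorems}

We use three standard consequences of Assumption~\ref{ass}:
\begin{align}
\|\nabla F(\theta)\|^2&\ge2c(F(\theta)-F^*),\label{eq:pl}\\
F(\theta')-F(\theta)&\le\nabla F(\theta)\tran(\theta'-\theta)+\tfrac L2\|\theta'-\theta\|^2,\label{eq:descent}\\
\e_k(\|H_kg_k\|^2)&\le h_2^2(\|\nabla F(\theta_k)\|^2+M).\label{eq:second}
\end{align}
The first holds because the right side of (a) is at least $F(\theta)-\|\nabla F(\theta)\|^2/(2c)$. The second follows by integrating (b) along a segment. The third follows from (c), unbiasedness and $\|H_k\|\le h_2$. Comparing (a) with~\eqref{eq:descent} also shows that $c\le L$.

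\subsection{Proof of Theorem~\ref{thm:gap}}\label{sec:proof1}

\begin{proof}
Put $\rho=\alpha ch_1\in(0,1]$, $q=1-\rho$ and $B=\alpha Lh_2^2M/(2ch_1)$. Let
\[
X_k=F(\theta_k)-F^*-B\quad\text{and}\quad D_k=X_{k+1}-X_k.
\]

\emph{Drift.} Using \eqref{eq:descent} and \eqref{eq:second}, then $L\alpha h_2^2\le h_1$, and then \eqref{eq:pl},
\begin{align*}
\e_k(D_k)&\le-\alpha h_1\|\nabla F(\theta_k)\|^2+\frac{L\alpha^2h_2^2}2\bigl(\|\nabla F(\theta_k)\|^2+M\bigr)\\
&\le-\frac{\alpha h_1}2\|\nabla F(\theta_k)\|^2+\rho B\ \le\ -\rho X_k.
\end{align*}
Hence $\e(X_K)\le q^KX_0\le q^K(F(\theta_0)-F^*)$, which is~\eqref{eq:mean}.

\emph{Increments.} Under the gradient bound, $\|\nabla F(\theta_j)\|=\|\e_j(g_j)\|\le C$ for every $j$. Convexity places $D_k$ between $\nabla F(\theta_k)\tran(\theta_{k+1}-\theta_k)$ and $\nabla F(\theta_{k+1})\tran(\theta_{k+1}-\theta_k)$, so
\[
|D_k|\le C\|\theta_{k+1}-\theta_k\|\le\alpha h_2C^2=:b.
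\]

\emph{Tail.} The function $\psi(\lambda)=\log\e_k(e^{\lambda D_k})$ has $\psi(0)=0$, $\psi'(0)\le-\rho X_k$ and $\psi''(\lambda)\le\e_k(D_k^2e^{\lambda D_k})/\e_k(e^{\lambda D_k})\le b^2$. As in the lemma of \citet{Hoeffding}, Taylor's theorem gives $\psi(\lambda)\le-\lambda\rho X_k+\lambda^2b^2/2$ for $\lambda\ge0$, and therefore
\[
\e(e^{\lambda X_{k+1}})\le e^{\lambda^2b^2/2}\,\e(e^{q\lambda X_k}).
\]
Apply this for $k=K-1,\dots,0$ with parameters $\lambda,q\lambda,\dots,q^{K-1}\lambda$. Since $\sum_{j\ge0}q^{2j}\le1/\rho$, we get $\e(e^{\lambda(X_K-q^KX_0)})\le e^{\lambda^2b^2/(2\rho)}$. For $t>0$, Markov's inequality with $\lambda=\rho t/b^2$ now yields
\[
\pr(X_K>q^KX_0+t)\le e^{-\rho t^2/(2b^2)}.
\]
The choice $t=b\sqrt{2/\rho}\,\ep=C^2\sqrt{2\alpha/(ch_1)}\,h_2\ep$, together with $X_0\le F(\theta_0)-F^*$, proves~\eqref{eq:tail}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:param}}\label{sec:proof2}

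\begin{proof}
Write $u=\theta_k-\theta^*$, $v=\nabla F(\theta_k)$ and $r=\alpha^2h_2^2L^2\in(0,1]$. Because $\nabla F(\theta^*)=0$, condition (a) applied in both directions gives $u\tran v\ge c\|u\|^2$, and (b) gives $\|v\|\le L\|u\|$. Since $\|2H_k-(h_1+h_2)I\|\le h_2-h_1$, the restriction on $\alpha$ implies
\[
2\alpha\,u\tran H_kv\ge\alpha\bigl[(h_1+h_2)c-(h_2-h_1)L\bigr]\|u\|^2\ge2r\|u\|^2.
\]
Expanding $\|u-\alpha H_kg_k\|^2$ and using~\eqref{eq:second},
\begin{align*}
\e_k(\|\theta_{k+1}-\theta^*\|^2)&\le\|u\|^2-2r\|u\|^2+\alpha^2h_2^2(L^2\|u\|^2+M)\\
&=(1-r)\|\theta_k-\theta^*\|^2+rM/L^2.
\end{align*}
The theorem follows by induction on $k$.
\end{proof}

\end{document}
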